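# Minimax full-conformal multi-task regression and the price of splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task regression predicts $p$ related outputs at once. A conformal prediction-region covers the output-vector under exchangeability alone, but it is small only if the inter-task covariance-matrix is learned well. We determine how small it can be with $n$ observations. Efficiency is measured by the expected relative volume in the Gaussian model attached to a separable matrix-valued kernel. For every kernel and all $p\le n$, an explicit full-conformal region is exactly minimax among distribution-free regions. Its volume is within a factor $e^{O(p/n)}$ of the optimum among regions that need only be valid in the Gaussian model. When $1\ll p\ll n$, every split-conformal region loses at least $c_\alpha p^{3/2}/n$ in log-volume to first order, whatever its score and its split. The constant $c_\alpha$ is explicit and cannot be improved. The usual Mahalanobis regions lose $p^3/(12n^2)$, even without splitting. Both methods therefore stop being efficient at $p\asymp n^{2/3}$, while distribution-free validity is asymptotically free for all $p=o(n)$.

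## 1. Introduction

Multi-task regression estimates several regression functions together, so that each task benefits from the others. With reproducing kernels, this is commonly done through a separable kernel $k(\cdot,\cdot)\Gamma$, where $\Gamma$ is the inter-task covariance-matrix (Micchelli and Pontil, 2005). This matrix should also shape a prediction-region, and it is usually unknown.

Two constructions guarantee coverage for all exchangeable data. Full-conformal prediction (**FullCP**; Vovk et al., 2005) uses each observation for both training and calibration. Split-conformal prediction (**SplitCP**; Papadopoulos, 2008) gives each observation one role. Razafindrakoto, Celisse and Lacaille (2026) enclose the multi-task FullCP-region in a computable ellipsoid, with $\Gamma$ known or estimated. Their experiments with $p=2$ give smaller volumes than SplitCP. This raises three questions. Does avoiding the split provably reduce the volume? How does the answer depend on $p$? Is the estimated Mahalanobis distance the right score?

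Covariance-based conformal regions were also studied by Messoudi et al. (2022), Johnstone and Ndiaye (2022) and Henderson et al. (2024). The last work uses leverage scores and obtains the limiting volume in fixed dimension. For scalar outputs, Burnaev and Vovk (2014) show that conformalizing ridge regression is asymptotically harmless, and Das et al. (2026) optimize the split for residual scores.

The closest optimality result is due to Hoff (2021): the posterior predictive density is a Bayes-optimal conformal score (see also Tibshirani et al., 2026). We combine his argument with invariance under the triangular group, an idea of James and Stein (1961). The associated predictive density is classical (Eaton and Sudderth, 1999; Eaton, 2008). To our knowledge, earlier work gives neither a lower bound separating all SplitCP scores from FullCP nor the dependence of the optimal volume on $p$.

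The contribution is (1) an exactly minimax distribution-free region, and (2) the following prices. Each is the logarithm of a ratio of minimax expected volumes. The reference is the best region valid in the Gaussian model, and $p\to\infty$.

| Restriction | $p=o(n)$ | $p/n\to\gamma\in(0,1)$ |
|---|---|---|
| Distribution-free validity | $\Theta(p/n)$ | $\Theta(1)$ |
| SplitCP, any score and split | $\ge(c_\alpha-o(1))\,p^{3/2}/n-o(1)$ | $\ge c\sqrt n$ |
| Linear equivariance (Mahalanobis) | $(1+o(1))\,p^3/(12n^2)+o(1)$ | $\Theta(n)$ |

Section 2 sets up the model and the criterion. Section 3 constructs the minimax region. Section 4 treats SplitCP. Section 5 treats Mahalanobis regions and compares them with SplitCP.

## 2. Statistical framework

Section 2.1 describes the model used to measure efficiency. Section 2.2 defines the classes of regions to be compared.

### 2.1 Multi-task regression with a separable kernel

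Let $N=n+1$ and $1\le p\le n$. One observes $(X_i,Y_i)_{i\le n}$ and $X_N$, and predicts $Y_N$. Outputs are row vectors in $\mathbb R^p$. Fix $\lambda>0$ and a measurable positive semi-definite kernel $k$ with a separable RKHS.

**Assumption (BdK).** There is a constant $L$ with $1+\sup_x k(x,x)/(N\lambda)\le L$.

For a bounded kernel, this only asks that $n\lambda$ stay bounded away from zero.

**Assumption (GP).** The inputs are i.i.d. with an arbitrary law $P_X$, and $Y_i=f(X_i)+\varepsilon_i$. The function $f$ is a centred Gaussian process with covariance $k(\cdot,\cdot)\Gamma/(N\lambda)$, and $\varepsilon_i\sim\mathcal N(0,\Gamma)$. The inputs, the noises and $f$ are independent. The matrix $\Gamma\succ0$ is unknown.

Both assumptions are in force whenever volumes are evaluated. Conformal coverage needs neither. Put

$$M=I_N+\frac{(k(X_i,X_{i'}))_{i,i'\le N}}{N\lambda},\qquad \sigma_i^2=\frac1{(M^{-1})_{ii}}\in[1,L].$$

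Let $\hat f$ be the kernel ridge predictor trained on the $n$ observations with ridge $N\lambda$. Given these observations and $X_N$, the output $Y_N$ has law $\mathcal N(\hat f(X_N),\sigma_N^2\Gamma)$.

### 2.2 Conformal prediction and relative volume

Fix $\alpha\in(0,1/2)$ and put $\beta=1-\alpha$. A possibly randomized region is described by the probability $\psi(y)\in[0,1]$ that it contains $y$. This is a measurable function of $y$ and the observations. Its coverage is $\mathbb E\psi(Y_N)$.

**Definition 1 (Relative volume).**

$$V_\Gamma(\psi)=\mathbb E_\Gamma\left[\frac{\int\psi(y)\,dy}{(2\pi\sigma_N^2)^{p/2}\det\Gamma^{1/2}}\right],\qquad V(\psi)=\sup_{\Gamma\succ0}V_\Gamma(\psi).$$

Up to a factor depending only on $(p,\alpha)$, the denominator is the volume of the Gaussian prediction ellipsoid when $\Gamma$ is known.

**Definition 2 (Minimax volumes).** We take the infimum of $V(\psi)$ over four classes.

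- $V^{\rm G}$: regions with coverage at least $\beta$ under (GP), for every $\Gamma$.
- $V^{\rm DF}$: regions with coverage at least $\beta$ under every exchangeable law.
- $V^{\rm split}$: SplitCP-regions. These build an arbitrary real score $\hat s(x,y)$ from $n-m$ observations. They accept $y$ when $\hat s(X_N,y)$ is at most the $\iota$-th smallest score of the other $m$ observations, where $\iota=\lceil(m+1)\beta\rceil$. They accept every $y$ if $\iota>m$. The infimum is over both $m$ and $\hat s$.
- $V^{\rm eq}$: regions of the first class for which $\psi(y)$ is unchanged when $y,Y_1,\dots,Y_n$ are multiplied by a common invertible matrix.

Clearly $V^{\rm G}\le V^{\rm DF}\le V^{\rm split}$.

**Notation.** The standard normal density is $\varphi$, and $z_b$ is its $b$-quantile. In asymptotic statements, $n\to\infty$ with $\alpha$ and $L$ fixed, while $p,k,\lambda,P_X$ may vary. The constants $c,C>0$ may change from line to line and do not depend on $n$ or $p$.

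## 3. Minimax full-conformal prediction

Section 3.1 defines the scores, Section 3.2 explains how to evaluate them, and Section 3.3 states the optimality results.

### 3.1 Non-conformity scores

For a candidate $y$, let $\mathbf Y$ have rows $Y_1,\dots,Y_n,y$. Let $\Pi_j$ be the orthogonal projector onto the span of the first $j$ columns of $M^{-1/2}\mathbf Y$. Define unit vectors and leverages by

$$a_i=\sigma_iM^{-1/2}e_i,\qquad h_{ij}=\|\Pi_ja_i\|^2 .$$

Thus $h_{ij}$ is a squared Mahalanobis norm of the standardized leave-one-out residual of point $i$, restricted to the first $j$ tasks.

**Definition 3 (Triangular and Mahalanobis regions).** Set

$$S_i=-\frac{n-p}2\log(1-h_{ip})-\sum_{j=1}^p\log(1-h_{ij}),\qquad \widetilde S_i=-\frac N2\log(1-h_{ip}),$$

both being $+\infty$ if $h_{ip}=1$. The triangular FullCP-region is

$$\psi^{\rm tri}(y)=\min\left\{1,\frac{\big(\beta N-\#\{i\le N:S_i<S_N\}\big)_+}{\#\{i\le N:S_i=S_N\}}\right\}.$$

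The Mahalanobis FullCP-region $\psi^{\rm mah}$ uses $\widetilde S$ in place of $S$.

These are the usual smoothed FullCP-regions. The scores are permuted along with the data, so both regions have coverage exactly $\beta$ under exchangeability.

### 3.2 Explicit computation

Let $M_n$ be the leading $n\times n$ block of $M$. Let $\mathbf Y_n$ be the matrix of observed outputs, assumed to have rank $p$. Write $\mathbf Y_n^TM_n^{-1}\mathbf Y_n=G^TG$, with $G$ upper triangular with positive diagonal. Put

$$\zeta=\sigma_N^{-1}(y-\hat f(X_N))G^{-1},\qquad u_j=\|\zeta_{\le j}\|^2,\qquad b_i=\sigma_ie_i^TM^{-1}\mathbf YG^{-1}.$$

**Proposition 4.** For all $i$ and $j$,

$$h_{ij}=\|b_{i,\le j}\|^2-\frac{\langle b_{i,\le j},\zeta_{\le j}\rangle^2}{1+u_j}.$$

In particular,

$$S_N=S(\zeta):=\frac{n-p}2\log(1+u_p)+\sum_{j=1}^p\log(1+u_j).$$

After $O(n^3)$ preliminary operations, each value $\psi^{\rm tri}(y)$ is computed exactly in $O(np)$ operations.

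See Appendix B.2 for the proof. No predictor has to be retrained.

### 3.3 Finite sample optimality

Under (GP), with $y=Y_N$, the law of $S_N$ depends only on $(n,p)$ (Lemma 10). Let $F$ be its distribution function. Set

$$v_n(b)=\mathbb E\big[e^{S_N}\mathbf 1\{F(S_N)\le b\}\big].$$

**Theorem 5 (Exact minimaxity).** For all $1\le p\le n$ and all $k,\lambda,P_X$,

$$V^{\rm G}=v_n(\beta),\qquad V^{\rm DF}=V_\Gamma(\psi^{\rm tri})\quad\text{for every }\Gamma .$$

See Appendix B.3 for the proof. The next result compares these two values.

**Theorem 6 (Price of distribution-free validity).** There is a constant $C_\alpha$, depending only on $\alpha$, such that for $N\ge C_\alpha L$ and $1\le p\le n$,

$$\log\frac{V^{\rm DF}}{V^{\rm G}}\le C_\alpha\frac{Lp}{N}.$$

Conversely, if $p\to\infty$ and $p\le\gamma n$ for a fixed $\gamma<1$, then the left side is at least $cp/n$ for large $n$.

See Appendix B.4 for the proof. All $N$ scores depend on the same estimated matrix, which has about $p^2/2$ parameters. A Brascamp–Lieb inequality shows that they nevertheless obey the Chernoff bounds of $N/(2L)$ independent scores. FullCP thus has the full training sample and an effective calibration sample of comparable size.

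## 4. Split-conformal prediction

This section shows that no choice of score lets SplitCP match Theorem 6. Define

$$c_\alpha=\frac{\sqrt{\alpha(1-\alpha)}}{2\varphi(z_\beta)},\qquad \tau=\frac{p^{3/2}}n .$$

For example, $c_{0.1}\approx0.85$.

**Theorem 7 (Price of splitting).** Let $p\to\infty$.

1. If $p=o(n)$, then $\log(V^{\rm split}/V^{\rm G})\ge(c_\alpha-o(1))\tau-o(1)$.
2. If $p=o(n)$ and $k=0$, then $\log(V^{\rm split}/V^{\rm G})=(c_\alpha+o(1))\tau+o(1)$. This is attained with $m=\lceil2c_\alpha n/\sqrt p\rceil$ calibration points.
3. If $p/n\to\gamma\in(0,1)$, then $\log(V^{\rm split}/V^{\rm G})\ge c\sqrt n$ for large $n$.

See Appendix C for the proof, which balances two costs. Removing $m$ training points costs $mp^2/(4n^2)$. Estimating the threshold from $m$ points costs $c_\alpha^2p/m$, because volume grows exponentially with coverage.

By Theorems 5–7, the ratio $V^{\rm split}/V(\psi^{\rm tri})$ diverges throughout $n^{2/3}\ll p\le\gamma n$. Part 2 shows that the lower bound cannot be improved uniformly over kernels. We do not claim that it is attained for each nonzero kernel, where $f$ must also be learned.

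## 5. Mahalanobis regions

An ellipsoid centred at a kernel ridge prediction and shaped by an unregularized empirical covariance is equivariant, provided its radius is invariant. The region $\psi^{\rm mah}$ is equivariant too. It is an unregularized, quadratic-loss counterpart of the estimated-covariance construction of Razafindrakoto et al. (2026).

The best equivariant region is Hotelling's ellipsoid, as is classical (compare Evans and Fraser, 1980). The next result measures its distance from the minimax volume.

**Theorem 8 (Price of equivariance).** Let $p\to\infty$. Then

$$\log\frac{V^{\rm eq}}{V^{\rm G}}=\begin{cases}(1+o(1))\,\tau^2/12+o(1)&\text{if }p=o(n),\\[2pt] n\big[-(1-\gamma/2)\log(1-\gamma)-\gamma+o(1)\big]&\text{if }p/n\to\gamma\in(0,1).\end{cases}$$

The same expansions hold with $V(\psi^{\rm mah})$ in place of $V^{\rm eq}$.

See Appendix D for the proof. Splitting and equivariance thus begin to matter at the same dimension, and they can be compared there.

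**Corollary 9.** Suppose $\tau\to\tau_0\in(0,\infty)$. Then

$$\liminf\frac{V^{\rm split}}{V(\psi^{\rm tri})}\ge e^{c_\alpha\tau_0},\qquad \liminf\frac{V^{\rm split}}{V(\psi^{\rm mah})}\ge e^{c_\alpha\tau_0-\tau_0^2/12}.$$

If $k=0$, both ratios converge to these bounds.

*Proof.* Combine Theorems 5–8. ∎

Hence Mahalanobis FullCP beats every SplitCP method when $\tau_0<12c_\alpha$, and it can lose beyond that point. The triangular region beats both for every $\tau_0$. These comparisons concern expected volume in the worst case over $\Gamma$. They do not assert domination at each $\Gamma$.

## Appendix A. Concerning the statistical framework

### A.1 Canonical coordinates

Let $\mathcal T$ be the group of upper triangular $p\times p$ matrices with positive diagonal. Write $\Gamma=R^TR$ with $R\in\mathcal T$, and let $X$ collect the inputs. Then

$$\mathbf Y_n=M_n^{1/2}ZR,\qquad Y_N=\hat f(X_N)+\sigma_N\xi R,$$

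where $Z$ and $\xi$ are standard Gaussian and $X,Z,\xi$ are independent.

Bartlett's decomposition gives $Z=UT$, with $U$ a uniform orthonormal frame independent of $T\in\mathcal T$. The entries of $T$ are independent. Those above the diagonal are standard normal, and $T_{jj}\sim\chi_{\nu_j}$ with $\nu_j=n+1-j$. Thus $G=TR$, and $\zeta=\xi T^{-1}$ at $y=Y_N$. Put $d_n=\mathbb E\det T$.

**Lemma 10.** The vector $\zeta=\xi T^{-1}$ has density $q=d_n(2\pi)^{-p/2}e^{-S}$. Moreover $\log(1+u_j)=\eta_1+\dots+\eta_j$, where the variables $e^{-\eta_j}\sim{\rm Beta}(\nu_j/2,1/2)$ are independent. Consequently $S_N$ and $\widetilde S_N$ have the form $\sum_jw_j\nu_j\eta_j/2$, with respective weights

$$w_j=1+\frac{p+1-j}{\nu_j}\in[1,2],\qquad \widetilde w_j=1+\frac j{\nu_j}.$$

*Proof.* Put $u_0=0$ and $t_j=\zeta_j/\sqrt{1+u_{j-1}}$. The columns of $T$ are independent. Integrating first their off-diagonal entries gives

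$$q(\zeta)=\prod_j\mathbb E\Big[T_{jj}\,\varphi\Big(\sum_{i\le j}\zeta_iT_{ij}\Big)\Big]=\prod_j\frac{\mathbb ET_{jj}}{\sqrt{2\pi(1+u_{j-1})}}\,(1+t_j^2)^{-(\nu_j+1)/2}.$$

So the $\sqrt{\nu_j}\,t_j$ are independent Student variables. Set $\eta_j=\log(1+t_j^2)$. Its coefficient in $-\log q$ is $(\nu_j+1+p-j)/2$, which is also its coefficient in $S$. ∎

Every region is a function $\psi(X,U,G,\zeta)$. A change of variables gives

$$V_\Gamma(\psi)=\mathbb E\left[\frac{\det T}{d_n}\int\psi(X,U,G,\zeta)\,e^{S(\zeta)}q(\zeta)\,d\zeta\right].\tag{1}$$

If $\psi$ does not depend on $G$, independence reduces this to

$$V_\Gamma(\psi)=\mathbb E[\psi(Y_N)e^{S_N}].\tag{2}$$

The next lemma is a form of the Hunt–Stein argument.

**Lemma 11.** There are priors $\pi_\ell$ on $\mathcal T$ with the following property. Let $(W,T)$ have any fixed joint law. Under $\mathbb P_\ell$, let $G=TR$ with $R\sim\pi_\ell$ independent of $(W,T)$. Under $\mathbb P^\circ_\ell$, let $G\sim\pi_\ell$ be independent of $(W,T)$. For every integrable $g(T)$,

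$$\sup_{0\le H\le1}\big|\mathbb E_\ell[g(T)H(W,T,G)]-\mathbb E^\circ_\ell[g(T)H(W,T,G)]\big|\xrightarrow[\ell\to\infty]{}0 .$$

*Proof.* The group $\mathcal T$ is solvable, hence amenable. Reiter's property gives probability measures with $\|t\pi_\ell-\pi_\ell\|_{\rm TV}\to0$ for every $t\in\mathcal T$ (Bekka et al., 2008, Appendix G). Condition on $(W,T)$ and use dominated convergence. ∎

### A.2 The law of the scores

**Lemma 12.** Let $W=\sum_{j\le p}w_j\nu_j\eta_j/2$ with $1\le w_j\le A$. Denote its first three cumulants by $\kappa_1=\mu$, $\kappa_2=s^2$ and $\kappa_3$. Let $F$ be its distribution function, $x_b=F^{-1}(b)$, and $v(b)=\mathbb E[e^W\mathbf 1\{W\le x_b\}]$. With constants depending only on $A$ and $\alpha$, the following hold.

1. For $l\le3$, $\kappa_l\asymp p$ and $\kappa_l=\frac{(l-1)!}2\sum_jw_j^l+O(\sum_j\nu_j^{-1})$.
2. For $0\le\theta<1/A$, $\mathbb Ee^{\theta W}\le(1-\theta A)^{-p}$. For $y>0$, $1-F(\mu+y)\le e^{-c\min(y^2/p,\,y)}$.
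3. On $[x_{\beta/2},x_{(1+\beta)/2}]$, $F'\ge c/\sqrt p$. Also $v(\beta)\ge ce^{x_\beta}/\sqrt p$.
4. As $p\to\infty$, $\sup_x|sF'(\mu+sx)-\varphi(x)|\to0$. Locally uniformly in $b\in(0,1)$,

$$v(b)=(1+o(1))\frac{\varphi(z_b)}se^{x_b},\qquad x_b=\mu+sz_b+\frac{\kappa_3}{6s^2}(z_b^2-1)+o(1).\tag{3}$$

*Proof.* Minus the logarithm of a ${\rm Beta}(a,b)$ variable is infinitely divisible. It has no drift, and its Lévy density is $e^{-ax}(1-e^{-bx})/(x(1-e^{-x}))$. Hence $\nu_j\eta_j/2$ has Lévy density

$$\frac{e^{-x}}x\cdot\frac1{1+e^{-x/\nu_j}},\qquad x>0 .$$

The second factor lies in $[1/2,1]$ and is within $x/(4\nu_j)$ of $1/2$. Integrating $x^l$ proves part 1, and also $\kappa_4=O(p)$. Integrating $e^{\theta w_jx}-1$, with or without its linear term, proves part 2 by Chernoff's bound.

Let $\chi$ be the characteristic function of $(W-\mu)/s$. For $p\ge16$, the lower bound $1/2$ gives

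$$|\chi(t)|\le(1+t^2/s^2)^{-p/4}\le(1+ct^2)^{-4}.$$

Apply Taylor's formula inside the Lévy integral. For every real $t$, the quantity $\log\chi(t)+t^2/2$ is $O(|t|^3/\sqrt p)$ and equals $\kappa_3(it)^3/(6s^3)+O(t^4/p)$. Now use $|e^a-e^b(1+a-b)|\le|a-b|^2\max(|e^a|,|e^b|)$ to obtain

$$\Big|\chi(t)-e^{-t^2/2}\Big(1+\frac{\kappa_3(it)^3}{6s^3}\Big)\Big|\le\frac Cp\,\frac{t^4+t^6}{(1+ct^2)^4}.$$

Fourier inversion gives the one-term Edgeworth expansions of the standardized density and distribution function, with uniform error $O(1/p)$. Inverting the latter gives $x_b$. The identity $v(b)=e^{x_b}\int_0^\infty e^{-y}F'(x_b-y)\,dy$ completes part 4.

For large $p$, the density bound in part 3 follows from part 4. For bounded $p$, the Lévy density shows that $W$ is $w_1$ times a ${\rm Gamma}(1/2)$ variable plus an independent nonnegative variable. The first term has a decreasing density $g$, so $F'(x)\ge g(x)F(x)$. Markov's inequality bounds $x_{(1+\beta)/2}$, which gives the density bound. Finally, $[x_\beta-1,x_\beta]$ has probability at least $\min(\beta/2,c/\sqrt p)$, which bounds $v(\beta)$. ∎

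## Appendix B. Concerning the minimax region

### B.1 Preliminary property

The following Brascamp–Lieb inequality is due to Barthe et al. (2011), building on Carlen et al. (2004). We recall the heat-flow proof.

**Lemma 13.** Let $O$ be uniform on $SO(N)$, and let the unit vectors $a_i$ satisfy $\sum_ia_ia_i^T\preceq LI$. For measurable functions $g_i$ bounded away from $0$ and $\infty$,

$$\mathbb E\prod_ig_i(Oa_i)^{1/(2L)}\le\prod_i\big(\mathbb Eg_i(Oa_i)\big)^{1/(2L)}.$$

*Proof.* Give antisymmetric matrices the norm $|\Omega|^2={\rm tr}(\Omega^T\Omega)/2$. Let $H_{i,t}$ be the heat flow started from $O\mapsto g_i(Oa_i)$. It remains invariant under the stabilizer of $a_i$. Hence $\nabla\log H_{i,t}=x_ia_i^T-a_ix_i^T$ for some $x_i\perp a_i$, and this gradient has norm $\|x_i\|$. The sum $\Omega$ of these gradients satisfies

$$|\Omega|^2=\sum_i\langle x_i,\Omega a_i\rangle\le\Big(\sum_i\|x_i\|^2\Big)^{1/2}\big(2L|\Omega|^2\big)^{1/2}.$$

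With $\theta=1/(2L)$, integration by parts therefore gives

$$\frac d{dt}\mathbb E\prod_iH_{i,t}^\theta=\mathbb E\Big[\prod_iH_{i,t}^\theta\Big(\theta\sum_i\|x_i\|^2-\theta^2|\Omega|^2\Big)\Big]\ge0 .$$

Compare the limits $t\to0$ and $t\to\infty$. ∎

### B.2 Proof of Proposition 4

Block inversion gives $\mathbf Y^TM^{-1}\mathbf Y=G^T(I+\zeta^T\zeta)G$ and $b_N=\zeta$. Right multiplication by $G^{-1}$ preserves the span of the first $j$ columns. Hence

$$h_{ij}=b_{i,\le j}(I+\zeta_{\le j}^T\zeta_{\le j})^{-1}b_{i,\le j}^T .$$

The Sherman–Morrison formula gives the stated expression, and $1-h_{Nj}=1/(1+u_j)$. Each $b_i$ is a fixed vector plus a fixed multiple of $\zeta$. Cumulative sums then give all leverages in $O(np)$ operations. ∎

### B.3 Proof of Theorem 5

Fix $K>0$ and draw $R$ from $\pi_\ell$. Under $\mathbb P_\ell^\circ$, the pair $(T,\xi)$ is independent of $(X,U,G)$. Truncate $e^S$ in (1) and apply Lemma 11 twice. As $\ell\to\infty$,

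$$V(\psi)\ge\mathbb E^\circ_\ell[\psi\cdot(e^{S}\wedge K)]-o(1)=\mathbb E_\ell[\psi(Y_N)(e^{S_N}\wedge K)]-o(1).\tag{4}$$

Suppose $\psi$ is valid under (GP). Then $\mathbb E_\ell\psi(Y_N)\ge\beta$. By the Neyman–Pearson lemma, the last expectation in (4) is at least $\mathbb E[(e^{S_N}\wedge K)\mathbf 1\{F(S_N)\le\beta\}]$. Letting $\ell\to\infty$ and then $K\to\infty$ gives $V(\psi)\ge v_n(\beta)$. By (2), the region $\{F(S(\zeta))\le\beta\}$ attains this value.

Suppose now that $\psi$ is distribution-free. For a fixed array of $N$ points, let $\bar\psi_i$ be the average acceptance probability over the orderings that put point $i$ last. A uniformly permuted array is exchangeable, so $\sum_i\bar\psi_i\ge\beta N$. Since the data are exchangeable under $\mathbb P_\ell$, the last expectation in (4) equals

$$\mathbb E_\ell\Big[\frac1N\sum_i\bar\psi_i\,(e^{S_i}\wedge K)\Big].$$

Subject to $\bar\psi_i\in[0,1]$, the sum is smallest when total weight $\beta N$ is placed on the lowest scores. This is the choice made by $\psi^{\rm tri}$. The joint law of the scores does not depend on $R$. Passing to the same limits and using (2) gives $V(\psi)\ge V_\Gamma(\psi^{\rm tri})$ for every $\Gamma$. ∎

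### B.4 Proof of Theorem 6

**An exact formula.** Let $F_N$ be the empirical distribution function of $S_1,\dots,S_N$ at $y=Y_N$. The accepted scores that exceed $x$ have total weight $N(\beta-F_N(x))_+$. By (2) and exchangeability,

$$V^{\rm DF}-V^{\rm G}=\int e^xJ(x)\,dx,\qquad J(x)=\mathbb E(\beta-F_N(x))_+-(\beta-F(x))_+ .\tag{5}$$

Since $\mathbb EF_N=F$, we have $J=\mathbb E(\beta-F_N)_+$ where $F\ge\beta$, and $J=\mathbb E(F_N-\beta)_+$ elsewhere.

**Concentration.** Given the inputs, $M^{-1/2}\mathbf YR^{-1}$ is standard Gaussian. So the $h_{ij}$ have the joint law of the sums $\sum_{l\le j}(Oa_i)_l^2$, with $O$ uniform on $SO(N)$. Also

$$\sum_ia_ia_i^T=M^{-1/2}{\rm diag}(\sigma_i^2)M^{-1/2}\preceq LI.$$

Put $N_0=N/(2L)$. For every real $t$, Lemma 13 gives

$$\mathbb Ee^{tN_0F_N(x)}\le\big(1-F(x)+F(x)e^t\big)^{N_0}.$$

The binomial Chernoff bounds follow:

$$\mathbb P(\pm(F_N-F)\ge u)\le e^{-2N_0u^2},\qquad \mathbb P(F_N\le\beta)\le\big(2(1-F)^\alpha\big)^{N_0}\quad\text{if }F\ge\beta.\tag{6}$$

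**Upper bound.** Integrating the first bound gives $J\le N_0^{-1/2}e^{-2N_0(F-\beta)^2}$. Chebyshev's inequality gives $|x_\beta-\mu|\le C\sqrt p$. For a large constant $C_1$, parts 2 and 3 of Lemma 12 and (6) then yield

$$J(x_\beta+y)\le\begin{cases}e^{-cN_0}&\text{if }y<-C_1\sqrt p,\\ N_0^{-1/2}e^{-cN_0y^2/p}&\text{if }|y|\le C_1\sqrt p,\\ e^{-cN_0\min(y^2/p,\,y)}&\text{if }y>C_1\sqrt p.\end{cases}$$

Assume $a:=cN_0\ge4$. In the third range,

$$y-a\min(y^2/p,y)\le-y-a/2+2p/a.$$

Integrating over the three ranges bounds (5) by $Ce^{x_\beta}(\sqrt p/N_0)e^{Cp/N_0}$. Since $V^{\rm G}\ge ce^{x_\beta}/\sqrt p$,

$$\frac{V^{\rm DF}}{V^{\rm G}}\le1+\frac{Cp}{N_0}e^{Cp/N_0}\le e^{2Cp/N_0}.$$

Here $A=2$, so the constants depend only on $\alpha$.

**Lower bound.** Let $x\in[x_\beta,x_\beta+1]$. Write $\mathbf 1\{S_i\le x\}=g(Oa_i)$, and expand $g=\sum_lg_l$ in spherical harmonics. Let $P_l$ be the Gegenbauer polynomials of the sphere, with $P_l(1)=1$. Then

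$${\rm Var}(NF_N(x)\mid X)=\sum_{l\ge1}\|g_l\|_2^2\sum_{i,i'}P_l(\langle a_i,a_{i'}\rangle).$$

Every inner sum is nonnegative, and

$$P_4(t)=\frac{(N+2)(N+4)t^4-6(N+2)t^2+3}{N^2-1}\ge-\frac6{N^2-1}.$$

So the variance is at least $(N-6)\|g_4\|_2^2$.

The leverage $h=h_{Np}$ has law ${\rm Beta}(p/2,(N-p)/2)$. Its second orthonormal polynomial $\pi(h)$ is a spherical harmonic of degree four. By Lemma 10, $S_N$ and $-\log(1-h)$ are sums of the same independent variables, with comparable positive weights up to a common scale. Apply Lyapunov's theorem and the delta method. Along subsequences, the standardized pair $(S_N,h)$ converges to a Gaussian pair $(Z_1,Z_2)$ with correlation $r_0\ge(1-\gamma)/2$.

The skewness and excess kurtosis of $h$ tend to zero, so $\pi(h)$ converges jointly to $(Z_2^2-1)/\sqrt2$. It is bounded in $L^2$, and therefore

$$\|g_4\|_2\ge|\mathbb E[g\,\pi(h)]|\longrightarrow r_0^2z_\beta\varphi(z_\beta)/\sqrt2>0 .$$

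Thus $\mathbb E(F_N-F)^2\ge c/N$, while (6) gives $\mathbb E(F_N-F)^4\le C/N^2$. Hölder's inequality yields $\mathbb E(F-F_N)_+\ge c/\sqrt N$. Since $F'\le C/\sqrt p$, it follows that $J\ge c/\sqrt N$ on $[x_\beta,x_\beta+c'\sqrt{p/N}]$. Insert this in (5), and use $V^{\rm G}\le Ce^{x_\beta}/\sqrt p$ from (3). ∎

## Appendix C. Concerning split-conformal prediction

In this appendix, $T,q,S,F$ refer to a training size $r$ in place of $n$. A split with $\iota>m$ has infinite volume, so we assume $\iota\le m$. Let $B\sim{\rm Beta}(\iota,m+1-\iota)$. This law governs the conditional coverage of SplitCP (Vovk, 2012).

### C.1 Preliminary properties

We have $\nu-1\le(\mathbb E\chi_\nu)^2\le\nu$ and $\mathbb E\chi_\nu=(\nu-1)\mathbb E\chi_\nu^{-1}$. For $r>p$, telescoping products give

$$d_r\,\mathbb E[1/\det T]\le\frac r{r-p},\qquad \mathbb E(\det T/d_r)^2\le\frac r{r-p}.\tag{7}$$

**Lemma 14.** Let $r\ge4p$, let $g:\mathbb R^p\to[0,1]$ be measurable, and put $H(T)=\mathbb E[g(\xi T^{-1})\mid T]$. Then

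$$\mathbb P(\|T^{-1}\|_{\rm op}>4/\sqrt r)\le e^{-r/32},\qquad \mathbb P(|H-\mathbb EH|\ge x)\le Ce^{-crx^2}.$$

*Proof.* The first bound follows from $\mathbb P(\sigma_{\min}(Z)\le\sqrt r-\sqrt p-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

Differentiate the Gaussian density of $\xi T^{-1}$. The derivative of $H$ in the direction $E$ is

$$\mathbb E\big[g(\xi T^{-1})\big({\rm tr}(T^{-1}E)-\xi T^{-1}E\xi^T\big)\mid T\big].$$

By Cauchy–Schwarz, $\|\nabla H\|_F\le\sqrt2\|T^{-1}\|_{\rm op}$. Therefore $H\cdot\min\{1,(8\sigma_{\min}(T)/\sqrt r-1)_+\}$ is $C/\sqrt r$-Lipschitz. It equals $H$ outside an event of probability at most $e^{-r/32}$.

The law of $T$ is $1$-strongly log-concave. Under such a law, a $1$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$ (Ledoux, 2001). The result follows, since only $x\le1$ matters. ∎

**Lemma 15 (Cost of fewer training points).** Let $p\to\infty$, $p\le\gamma n$ with $\gamma<1$, and $m\le(n-p)/2$. Then

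$$\log\frac{v_{n-m}(\beta)}{v_n(\beta)}=(1+o(1))\Lambda+O(p/n)+o(1),\qquad\Lambda=\frac m2\sum_j\frac{p+1-j}{(N-j)(N-j-m)}.$$

Moreover $\Lambda\ge mp^2/(4n^2)$, and the two are equivalent if $m,p=o(n)$.

*Proof.* Passing from $n$ to $n-m$ increases each weight $w_j$, by $2\Lambda$ in total. By Lemma 12, $\mu$ increases by $\Lambda+O(p/n)$, while $s^2$ and $\kappa_3$ change by $O(\Lambda+1)$. Substitute in (3), using $s^2\asymp p$. ∎

**Lemma 16 (Cost of calibration).**

1. For $0\le x\le\alpha/2$, $\mathbb P(B\ge\beta+x)\ge ce^{-Cmx^2}$.
2. Let $p\to\infty$, $p=o(r)$ and $\sqrt p=o(m)$. For fixed $\rho\in(0,\alpha)$,

$$\log\frac{\mathbb E[v_r(B)\mathbf 1\{|B-\beta|\le\rho\}]}{v_r(\beta)}=(1+o(1))\frac{c_\alpha^2p}m+o(1).$$

*Proof.* We have $\mathbb P(B\ge b)=\mathbb P({\rm Bin}(m,b)<\iota)$. At $b=\beta$, this is positive and tends to $1/2$, so it is bounded below. A change of measure and Cauchy–Schwarz give

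$$\mathbb P(B\ge\beta)^2\le\mathbb P(B\ge\beta+x)(1+Cx^2)^m.$$

This proves part 1.

Hoeffding's inequality gives $\mathbb P(|B-\beta|\ge x)\le Ce^{-cmx^2}$. Tilt the law of $B$ by $e^{uB}$, with $u=o(m)$. The tilted log-density has its maximum at $\beta+o(1)$. Its second derivative is $-(1+o(1))m/(\alpha\beta)$ near that point and at most $-cm$ everywhere. By Laplace's method, the tilted variance is $(1+o(1))\alpha\beta/m$. Since $\mathbb EB=\beta+O(1/m)$, integrating twice in $u$ gives

$$\log\mathbb Ee^{u(B-\beta)}=(1+o(1))\frac{\alpha\beta u^2}{2m}+o(1).\tag{8}$$

Choose $\rho_n\to0$ with $m\rho_n^2/\sqrt p\to\infty$. The event $|B-\beta|>\rho_n$ contributes $o(1)$ to the expectation of any variable bounded by $e^{C\sqrt p}$. Put $\Xi=s(B-\beta)/\varphi(z_\beta)$, where $s^2\sim p/2$. Outside that event, (3) gives

$$\log\frac{v_r(B)}{v_r(\beta)}=\Xi+o(|\Xi|)+o(1).$$

By (8), $\log\mathbb Ee^{\theta\Xi}=(\theta^2+o(1))c_\alpha^2p/m+o(1)$ for fixed $\theta$. For $0<\epsilon<1$, Hölder's inequality gives

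$$\mathbb Ee^{\Xi+\epsilon|\Xi|}\le\big(\mathbb Ee^{\Xi/(1-\epsilon)}\big)^{1-\epsilon}\big(\mathbb Ee^{|\Xi|}\big)^\epsilon,\qquad \mathbb Ee^{\Xi-\epsilon|\Xi|}\ge\big(\mathbb Ee^{\Xi/(1+\epsilon)}\big)^{1+\epsilon}\big(\mathbb Ee^{|\Xi|}\big)^{-\epsilon}.$$

Use $e^{|\Xi|}\le e^\Xi+e^{-\Xi}$, and let $\epsilon\to0$ after $n\to\infty$. ∎

### C.2 A lower bound for every score

The calibration threshold carries information about $(f,\Gamma)$, which a well-designed score might exploit. The next proposition bounds this gain.

**Proposition 17.** Let $\psi$ be a SplitCP-region, $\max(n-m,p+1)\le r\le n$, and $0<\delta<1$. Then

$$V(\psi)\ge(1-p/r)\,\delta^2\,\mathbb Ev_r(B-\delta).$$

If $r=n-m\ge\max(n/2,4p)$, the factor $\delta^2$ can be replaced by $\big(1-C\log n/(n\delta^2)\big)_+^2$.

*Proof.* **Coordinates.** Whiten the $n-m$ training outputs as in Appendix A.1. Append independent standard Gaussian rows, ignored by the score, to obtain an $r\times p$ matrix $Z=UT$. Put $G=TR$. The score is a function of $\omega=(X_1,\dots,X_{n-m},U,G)$.

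Let $\bar f$ be the posterior mean of $f$ given the training points, and let $\bar k\Gamma$ be its posterior covariance. Given the training inputs, the process $e=(f-\bar f)R^{-1}$ is independent of $Z$. Its $p$ coordinates are independent centred Gaussian processes with covariance $\bar k$. Put $\bar\sigma(x)^2=1+\bar k(x,x)$ and

$$A_t(x)=\{\zeta:\hat s(x,\bar f(x)+\bar\sigma(x)\zeta G)\le t\}.$$

For a fresh input $X'\sim P_X$ and a standard Gaussian vector $\xi$, define

$$F_*(t)=\mathbb P\Big(\frac{e(X')+\xi}{\bar\sigma(X')}\,T^{-1}\in A_t(X')\ \Big|\ \omega,T,e\Big),\qquad \bar F(t)=\int\!\!\int_{A_t(x)}q\,d\zeta\,dP_X(x).$$

Given $(\omega,T,e)$, the calibration scores are i.i.d. with distribution function $F_*$. The threshold can therefore be represented as $Q=F_*^{-1}(B)$, with $B$ independent of $(\omega,T,e,X_N)$. This remains true when there are ties.

Conditioning reduces variance, so $\sigma_N\le\bar\sigma(X_N)$. Change variables as in (1), and apply the Neyman–Pearson lemma under $P_X\otimes q$. This gives

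$$V_\Gamma(\psi)\ge\mathbb E\Big[\frac{\det T}{d_r}v_r(\bar F(Q))\Big]\ge\mathbb E\Big[\frac{\det T}{d_r}\mathbf 1_{\mathcal E}\,v_r(B-\delta)\Big],\qquad\mathcal E=\{\bar F(Q)\ge B-\delta\}.$$

Truncate $v_r$ and average over $\pi_\ell$. By Lemma 11, we may then compute under $\mathbb P^\circ=\mathbb P^\circ_\ell$, at a cost that vanishes as $\ell\to\infty$. The truncation is removed afterwards by monotone convergence. By Cauchy–Schwarz and (7),

$$\mathbb E^\circ\Big[\frac{\det T}{d_r}\mathbf 1_{\mathcal E}\ \Big|\ B\Big]\ge(1-p/r)\,\mathbb P^\circ(\mathcal E\mid B)^2 .$$

**Probability of $\mathcal E$.** Condition on $B=b>\delta$. Put $t_0=\bar F^{-1}(b-\delta)$ and $P_*=F_*(t_0-)$. If $\mathcal E$ fails, then $Q<t_0$, and so $P_*\ge b$. On the other hand,

$$\mathbb E^\circ[P_*\mid\omega]=\bar F(t_0-)\le b-\delta .$$

Markov's inequality gives $\mathbb P^\circ(\mathcal E\mid B=b)\ge\delta$, which proves the first claim. By Chebyshev's inequality, the second claim follows from

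$$\mathbb E^\circ{\rm Var}^\circ(P_*\mid\omega)\le C\log n/n .\tag{9}$$

**Proof of (9).** Given $\omega$, the variable $\mathbb E^\circ[P_*\mid\omega,T]$ has the form treated in Lemma 14. Its variance is therefore $O(1/r)$.

Now fix $T$ as well. Expand $e=\sum_l\sqrt{\lambda_l}\,\phi_l\,\gamma_l$, where $(\lambda_l,\phi_l)$ are the eigenpairs of $\bar k$ on $L^2(P_X)$ and the $\gamma_l$ are independent standard Gaussian vectors. Then

$$\nabla_{\gamma_l}P_*=\sqrt{\lambda_l}\int\phi_l(x)g(x)\,dP_X(x),$$

where $g(x)$ is the expectation of $\xi$ times an indicator. Thus $\|g(x)\|\le1$. The Gaussian Poincaré inequality and Bessel's inequality give ${\rm Var}^\circ(P_*\mid\omega,T)\le\|\bar k\|_{\rm op}$.

The features $k(x,\cdot)/\sqrt{LN\lambda}$ lie in the unit ball of the RKHS. Let $\Sigma$ be their second-moment operator and $\widehat\Sigma$ its empirical version. Then

$$\|\bar k\|_{\rm op}=\|\Sigma^{1/2}(L^{-1}I+r\widehat\Sigma)^{-1}\Sigma^{1/2}\|_{\rm op}\le L .$$

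Lemma 3.6 of Rudi et al. (2013) states that $\Sigma+tI\preceq2(\widehat\Sigma+tI)$ with probability at least $1-\delta'$, provided $(9/r)\log(r/\delta')\le t\le\|\Sigma\|_{\rm op}$. For larger $t$, the inequality is trivial. Take $\delta'=1/r$ and $t=18\log r/r$. Since $L^{-1}I+r\widehat\Sigma\succeq(Lt)^{-1}(\widehat\Sigma+tI)$, we get $\mathbb E\|\bar k\|_{\rm op}\le2Lt+L/r$. This proves (9). ∎

### C.3 Proof of Theorem 7

**Part 1.** Take any sequence of SplitCP-regions. Passing to a subsequence, assume that $\tau$ and $m\sqrt p/n$ converge in $[0,\infty]$. If $\tau\to0$, the bound $V(\psi)\ge V^{\rm G}$ suffices. So assume $\tau\ge c$.

Put $m'=\min(m,\lfloor(n-p)/2\rfloor)$ and $r=n-m'$. We apply Proposition 17 in one of two ways.

- If $m>m'$ or $\tau\ge\log^2n$, use its first form with $\delta=1/p$. Here $\log p=o(\tau+m'p^2/n^2)$.
- Otherwise, use its second form with $\delta=n^{-2/5}$. The prefactor then tends to one.

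In both cases $\delta\sqrt p\to0$. By (3), $v_r(b-\delta)\sim v_r(b)$ locally uniformly. Lemma 15 gives

$$\log\frac{V(\psi)}{V^{\rm G}}\ge(1-o(1))\frac{m'p^2}{4n^2}+\log\frac{\mathbb Ev_r(B-\delta)}{v_r(\beta)}-o(\tau).\tag{10}$$

For $0\le x\le\alpha/2$, part 1 of Lemma 16 and (3) also give

$$\log\frac{\mathbb Ev_r(B-\delta)}{v_r(\beta)}\ge c\sqrt p\,x-C(1+mx^2).\tag{11}$$

There are three cases.

- If $m\sqrt p/n\to\infty$, take $x=0$ in (11). The first term of (10), divided by $\tau$, tends to infinity.
- If $m\sqrt p/n\to0$, take $x=Kp/n$. The right side of (11) is $cK\tau-C-o(\tau)$, which exceeds $c_\alpha\tau$ for a large fixed $K$.
- If $m\asymp n/\sqrt p$, then $m'=m$ and part 2 of Lemma 16 applies. The right side of (10) is at least

$$(1-o(1))\Big(\frac{mp^2}{4n^2}+\frac{c_\alpha^2p}m\Big)-o(\tau)\ge(c_\alpha-o(1))\tau .$$

**Part 3.** Use the same $r$, with $\delta=1/p$. Inequalities (10) and (11) still hold, and now $\tau\asymp\sqrt n$. If $m\ge\sqrt n$, take $x=0$. Otherwise take for $x$ a small enough constant. Either way, the right side of (10) is at least $c\sqrt n$.

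**Part 2.** Let $k=0$, $m=\lceil2c_\alpha n/\sqrt p\rceil$ and $r=n-m$. Use the score $S(yG^{-1})$, with $G$ computed from the training sample. Let $F_T$ be its distribution function given $T$. Then

$$V(\psi)=\mathbb E\Big[\frac{\det T}{d_r}\,g(Q)\Big],\qquad g=v_r\circ F,\quad Q=F_T^{-1}(B).$$

Put $\Delta=\sup|F_T-F|$. Applying Lemma 14 at $n$ equally spaced quantiles gives $\mathbb P(\Delta\ge x)\le Cne^{-cnx^2}$. Hence, for fixed $K$,

$$\log\mathbb Ee^{K\sqrt p\,\Delta}=O\big(\sqrt{p\log n/n}\big)=o(1+\tau).\tag{12}$$

Let $\rho=\min(\alpha/3,\beta-1/2)$ and $\mathcal G=\{\Delta\le\rho,\ \|T^{-1}\|_{\rm op}\le4/\sqrt r\}$. We split the expectation into three parts.

*On $\mathcal G\cap\{B\le\beta+\rho\}$.* Here $g(Q)\le v_r(B+\Delta)$. If $|B-\beta|\le\rho$, then (3) bounds this by $(1+o(1))v_r(B)e^{C\sqrt p\,\Delta}$. The event $B<\beta-\rho$ contributes $o(v_r(\beta))$. Use the independence of $B$ and $T$, Cauchy–Schwarz, (7), (12) and Lemma 16. This part is at most

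$$v_r(\beta)\exp\big(c_\alpha^2p/m+o(1+\tau)\big).$$

*On $\mathcal G\cap\{B>\beta+\rho\}$.* The map $x\mapsto\sqrt{\log(1+x^2)}$ is $1$-Lipschitz, and the coefficients of the logarithms in $S$ sum to at most $r$. So $\xi\mapsto\sqrt{S(\xi T^{-1})}$ is $4$-Lipschitz. The median of $F_T$ is at most $x_\beta=O(p)$. Gaussian concentration gives

$$\sqrt Q\le\sqrt{x_\beta}+4\sqrt{2\log(1/(1-B))}.$$

Therefore $g(Q)\le e^Q\sup F'\le Cv_r(\beta)(1-B)^{-C\sqrt p}$. Since $\sqrt p=o(m)$, the Beta moment formula gives $\mathbb E(1-B)^{-2C\sqrt p}=e^{O(\sqrt p)}$. Also $\mathbb P(B>\beta+\rho)\le Ce^{-cm}$. By Cauchy–Schwarz, this part is $o(v_r(\beta))$.

*Outside $\mathcal G$.* For large $n$, all weights $w_j$ are at most $9/8$. We have $g(x)\le e^{x/8}\mathbb Ee^{7S/8}$, and $Q$ is one of $m$ scores distributed as $S$. Lemma 12 then gives $\mathbb Eg(Q)^4\le me^{Cp}$. Moreover $\mathbb P(\mathcal G^c)\le Cne^{-cn}$. By Hölder's inequality and (7), this part is $o(1)$, whereas $v_r(\beta)\ge\beta$.

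Adding the three parts and using Lemma 15,

$$\log\frac{V(\psi)}{V^{\rm G}}\le\frac{mp^2}{4n^2}+\frac{c_\alpha^2p}m+o(1+\tau)=c_\alpha\tau+o(1+\tau).\qquad∎$$

## Appendix D. Concerning Mahalanobis regions

We prove Theorem 8. By Lemma 10, $1/(1+u_p)\sim{\rm Beta}((N-p)/2,p/2)$. The average of $q$ over rotations is therefore proportional to $(1+\|\zeta\|^2)^{-N/2}=e^{-\widetilde S}$. Its value at zero is $q(0)$, so it equals $\widetilde q=d_n(2\pi)^{-p/2}e^{-\widetilde S}$.

An equivariant region does not depend on $G$, and it satisfies $\psi(X,UO,\zeta O)=\psi(X,U,\zeta)$ for orthogonal $O$. Since $UO$ has the law of $U$, the function $\bar\psi(\zeta)=\mathbb E\psi(X,U,\zeta)$ is radial. The coverage is $\int\bar\psi\,\widetilde q$, and (1) gives

$$V(\psi)=\int\bar\psi\,e^{\widetilde S}\,\widetilde q=\mathbb E[\psi(Y_N)e^{\widetilde S_N}].\tag{13}$$

By the Neyman–Pearson lemma, $V^{\rm eq}=\widetilde v(\beta)$, where $\widetilde v$ is the function of Lemma 12 for the weights $\widetilde w_j$. These weights are bounded when $p/n$ stays away from one.

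Put $t_j=j-(p+1)/2$ and $\bar\nu=N-(p+1)/2$. Then $\nu_j=\bar\nu-t_j$ and $\widetilde w_j-w_j=2t_j/\nu_j$. Pairing $t_j$ with $-t_j$, Lemma 12 gives

$$\widetilde\mu-\mu=\sum_j\frac{t_j^2}{\bar\nu^2-t_j^2}+O\Big(\frac pn\Big),$$

$$\widetilde s^{\,2}-s^2=\sum_j\frac{t_j}{\nu_j}\Big(2+\frac{p+1}{\nu_j}\Big)+O\Big(\frac pn\Big)=O\Big(\frac{p^3}{n^2}+\frac pn\Big).$$

Also $\widetilde\kappa_3-\kappa_3=O(p^2/n)$. By (3),

$$\log\frac{V^{\rm eq}}{V^{\rm G}}=(1+o(1))\sum_j\frac{t_j^2}{\bar\nu^2-t_j^2}+O(p/n)+o(1).$$

If $p=o(n)$, the sum is equivalent to $p^3/(12n^2)$. If $p/n\to\gamma$, the sum divided by $n$ converges to

$$\int_{-\gamma/2}^{\gamma/2}\frac{t^2\,dt}{(1-\gamma/2)^2-t^2}=-(1-\gamma/2)\log(1-\gamma)-\gamma .$$

Finally, (13) lets the upper-bound argument of Appendix B.4 apply with $\widetilde S$ in place of $S$. It gives $V^{\rm eq}\le V(\psi^{\rm mah})\le e^{Cp/n}V^{\rm eq}$, which proves the last claim. ∎
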